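# What Hubs Are Worth: Optimal Regret for Multi-agent Bandits on Congested Heavy-tailed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Xu introduced multi-agent bandits with fully heavy-tailed dynamics, in which the graph is sparse, redrawn in every round and has power-law degrees, and rewards have only a $(1+\epsilon)$-th moment. They used hubs to lower the regret of one algorithm. We determine how much hubs lower the *optimal* regret.

In our model, $C$ groups of $n$ clients share the network, each group has its own bandit problem, and each contact carries $B$ bits. The degree weights determine an explicit time $\tau$. For a fixed number of arms, the minimax regret per client is, up to logarithmic factors,
$$
(T/n^{\epsilon})^{\frac1{1+\epsilon}}+\min\{T,\tau\}^{\frac1{1+\epsilon}}
\qquad\text{and}\qquad
(T/n^{\epsilon})^{\frac1{1+\epsilon}}+\min\{T,\tau\}
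$$
under homogeneous and heterogeneous rewards, respectively. For power-law index $\alpha$, we have $\tau=(C/B)^{1-1/\min\{\alpha,2\}+o(1)}$ as $C/B\to\infty$. Hubs therefore give a polynomial gain when tasks outnumber the bandwidth and $\alpha<2$, and at most a polylogarithmic gain for a single task.

The lower bound holds against all protocols, including interactive network coding. The same method determines the throughput–delay trade-off of these networks.

## 1 Introduction

In a cooperative multi-armed bandit, $M$ clients pull arms and exchange information over a graph. Many regret bounds for this problem consist of the regret of a centralized learner and a cost due to the network. Such bounds are known for fixed graphs [1, 15], for Erdős–Rényi networks with heterogeneous rewards [13], and for adversarial rewards [18]. Heavy-tailed rewards have been treated for one learner [3] and on fixed graphs [6].

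Wang and Xu [20] allowed heavy tails in the graph as well. In their model, a sparse Chung–Lu graph [5] with power-law index $\alpha$ is drawn afresh in every round. Pooling rewards at the largest hub gives them a bound almost of order $M^{1-1/\alpha}\log T$ for homogeneous rewards. Their heterogeneous bound, of order $M\log T$, does not use hubs. They give no lower bound, so their results leave open whether a network with hubs is better for learning than one without.

The answer depends on bandwidth. A message in [20] contains the sender's entire history, and such messages reach everyone in polylogarithmic time with or without hubs. When messages are bounded, a hub has a further advantage: it can hear, store and pass on much more than other clients. This matters when one network serves many learning tasks, as in clustered and personalized bandits [4, 11].

We ask: *What is the optimal regret when heavy-tailed bandit problems share a heavy-tailed network of finite bandwidth, and how does it depend on the two tails?*

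### 1.1 Main Contributions

We place $C$ instances of the problem of [20] on one network whose contacts carry $B$ bits, and call $\Lambda=C/B$ the *load*. For a fixed number of arms and every sparse weight sequence bounded away from zero, we determine the minimax regret up to logarithmic factors (Theorems 4.1 and 5.1). It equals the centralized regret plus a network cost. For $T\ge\Lambda$, the cost per client is as follows, omitting logarithms and factors $\Lambda^{o(1)}$.

| Rewards | $\Lambda\le1$ | Large $\Lambda$, $1<\alpha<2$ | Large $\Lambda$, $\alpha\ge2$ or light tails |
|---|---|---|---|
| Homogeneous | $1$ | $\Lambda^{(1-1/\alpha)/(1+\epsilon)}$ | $\Lambda^{1/(2+2\epsilon)}$ |
| Heterogeneous | $1$ | $\Lambda^{1-1/\alpha}$ | $\Lambda^{1/2}$ |

There is a phase transition at $\alpha=2$. The gain from hubs is largest under heterogeneous rewards.

The main technical result is an isolation theorem (Theorem 3.2). Until a constant fraction of an explicit time $\tau$ has passed, communication barely helps a typical client. This holds for general online problems and places no restriction on the content of messages. It also yields the throughput–delay trade-off against arbitrary network coding (Theorem 3.3). With polylogarithmic bandwidth and a polynomial delay $t$ between $\tau$ and $M$, the best throughput per pair of clients is $(t/M)^{\min\{\alpha,2\}-1}M^{o(1)}$.

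The matching algorithms rest on a protocol that averages within all groups simultaneously in about $\tau$ rounds (Lemma 3.4).

Section 2 gives the model, and Section 3 states the results on graphs. Sections 4 and 5 treat homogeneous and heterogeneous rewards, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Problem Formulation

Write $[k]=\{1,\dots,k\}$ and $x\wedge y=\min\{x,y\}$. There are $M=nC$ clients, divided into $C$ known groups of size $n\ge2$. There are $K\ge2$ arms and $T$ rounds. Put $L=\lceil\log_2(2MKT)\rceil$.

**Graphs.** Client $i$ has a weight $h_i$. Independently over pairs and rounds, the graph $G_t$ contains the edge $\{i,j\}$ with probability
$$P_{ij}=\min\{1,\ h_ih_j/(\theta M)\}.$$
The neighbors of $i$ in $G_t$ form the set $\mathcal N_i(t)$. The weights are fixed and known to the clients.

**Assumption 1 (Sparse Graph).** For constants $c_h,\theta>0$, we have $\min_i h_i\ge c_h$ and $\sum_i h_i\le2\theta M$.

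In [20], the weights are independent copies of a variable $h\ge c_h$ with mean $\theta$, and $\mathbf P(h>x)$ is regularly varying with index $-\alpha<-1$. Such weights satisfy Assumption 1 with probability tending to one.

We call client $i$ *ordinary* if $h_i\le8\theta$. At least $3M/4$ clients are ordinary.

**Communication.** In each round, every client first pulls an arm and observes its reward. Then $G_t$ is drawn, and the endpoints of each edge hold an interactive conversation of at most $B$ bits. Each endpoint may use the identity of the other and everything it knew before $G_t$ was drawn. Information thus moves one hop per round, as in [20]. Memory, computation and shared randomness are unrestricted.

**Assumption 2 (Bandwidth).** $B\ge B_0L^2$, where $B_0$ is a sufficiently large absolute constant.

The lower bounds need only $B\ge L$.

**Assumption 3 (Heavy-Tailed Rewards).** Rewards are independent across clients, arms and rounds, and are independent of the graphs. The reward of arm $k$ at client $i$ has a time-invariant law. Its mean $\mu_k^i$ lies in $[0,1]$, and its central absolute moment of order $1+\epsilon$ is at most $1$, where $\epsilon\in(0,1]$ is known.

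Set $p=1+\epsilon$ and $q=p/\epsilon$, so that $1/p+1/q=1$. The letters $A$ and $a$ denote positive constants that depend only on $c_h,\theta,\epsilon$ and may change between occurrences.

**Regret.** The mean of arm $k$ for group $c$ is $\mu_{c,k}=\frac1n\sum_{i\in c}\mu_k^i$. If client $i$ belongs to group $c(i)$ and pulls $k_i(t)$ in round $t$, the regret per client is
$$R_T=\frac1M\sum_{i=1}^M\sum_{t=1}^T\mathbf E\Big[\max_k\mu_{c(i),k}-\mu_{c(i),k_i(t)}\Big].$$
Rewards are *homogeneous* if the members of each group have the same means. The *heterogeneous* setting drops this restriction. Let $R^{\rm hom}_T$ and $R^{\rm het}_T$ be the minimax values of $R_T$ in these two settings. Taking $C=1$ and $B=\infty$ gives the two objectives studied in [20].

## 3 Analyses on Random Graphs

The proofs for this section are in Appendix A.

### 3.1 Hubs and the Isolation Time

With $\Lambda=C/B$, define for real $t\ge1$
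$$
\Psi(t)=\frac tM\sum_{j=1}^M h_j\min\Big\{1,\frac{h_jt}{\Lambda}\Big\},
\qquad
\tau=\inf\{t\ge1:\Psi(t)\ge1\}.
$$
In $t$ rounds, client $j$ hears about $Bh_jt$ bits. This is enough for one bit on a fraction $\min\{1,h_jt/\Lambda\}$ of the tasks. An ordinary client meets $j$ about $th_j/M$ times. Heuristically, then, $\Psi(t)$ counts its useful meetings, and the *isolation time* $\tau$ is the time of the first one.

**Lemma 3.1.** We always have $\tau\le A(1+\sqrt\Lambda)$. Suppose further that the weights are independent copies of $h\ge c_h$. Put $\bar\alpha=\alpha\wedge2$ if the tail of $h$ is regularly varying with index $-\alpha<-1$, and $\bar\alpha=2$ if $\mathbf Eh^2<\infty$. As $\Lambda\to\infty$, in probability,
$$\tau=\Lambda^{1-1/\bar\alpha+o(1)}.$$
Moreover, $\Psi(t)=t^{\bar\alpha}\Lambda^{1-\bar\alpha+o(1)}$ when $t=\Lambda^x$ with $x\in(1-1/\bar\alpha,1)$ fixed.

### 3.2 Information Delay over Congested Graphs

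Counting meetings does not prove a lower bound. A request can cross the network in polylogarithmic time, so what $j$ stores may depend on what $i$ has already heard. One coded bit may also serve many clients that hold different side information. In other channels, such feedback gives very large gains [14]. The next theorem shows that it does not here.

Consider a general *online problem* lasting $t\le T$ rounds. Client $j$ has a random environment $\xi_j$. In round $s$ it takes an action and observes $b_s$ bits, determined by $\xi_j$, $s$ and the action. The numbers $b_s$ are fixed and sum to at most $Bt$. Communication is as in Section 2. The environments may have any joint law independent of the graphs.

The payoff $U_i$ is a function of $\xi_i$ and the actions of $i$. Let $v_i$ be the supremum of $\mathbf EU_i$ over randomized policies that use only the observations of $i$.

**Theorem 3.2 (Isolation).** Let $I$ be a set of at most $C$ ordinary clients whose environments are independent. Every protocol satisfies the following.

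(a) If $0\le U_i\le1$ for all $i\in I$, then
$$\sum_{i\in I}(\mathbf EU_i-v_i)\le AC\sqrt{\Psi(t)}.$$

(b) If $\log U_i$ is bounded and $v_i\le1$ for all $i\in I$, then
$$\sum_{i\in I}\mathbf E\log U_i\le ACBL\,(1+\Psi(t)).$$

*Proof Sketch.* We remove the network one round at a time, starting with the last. The contacts in that round are replaced by a random choice between two sampled neighborhoods, and the same two samples serve all clients in $I$. At the end, every client acts alone with a common advice string of about $C\Psi(t)$ bits. Advice much shorter than $C$ bits cannot help with many of $C$ independent tasks.

The difficulty is that the advice for later rounds depends on the graph being removed. We therefore control an exponential moment summed over all advice strings. This costs a variance term in every round. For a suitable concave potential, averaging over two samples gains enough to pay that cost, so it does not accumulate. ∎

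Replacing a mixture by a few samples recalls Maurey's method [17], and the quadratic correction in our potential recalls offset complexities [12].

**Theorem 3.3 (Throughput and Delay).** Let $n=2$ and $t\le T$. In each pair, a source starts with $D$ uniform random bits, independent across pairs, where $1\le D\le Bt$. Its partner must guess them in round $t$.

(i) If every partner guesses at least $3D/4$ bits correctly in expectation, then $D\le ABL\,\Psi(t)$.

(ii) If $D\le\Psi(t)/(ABL)$, some protocol delivers all bits with probability at least $1-1/M$.

For polylogarithmic $B$ and $t=M^x$ with $1-1/\bar\alpha<x<1$, Lemma 3.1 then shows that the best throughput $D/t$ is $(t/M)^{\bar\alpha-1}M^{o(1)}$.

**Comparison with prior work.** In [20], a single message reaches every client in $O(\log^2M)$ rounds. With many independent messages, the delay becomes polynomial. For identical mobile nodes, Neely and Modiano [16] showed that delay divided by throughput is $\Omega(M)$ for schemes that copy and forward packets. In our contact model, Theorem 3.3 gives this law up to logarithms for all codes. It also identifies the law that replaces it when there are hubs.

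### 3.3 Averaging within Groups

Put $\delta=2^{-6L}$.

**Lemma 3.4.** For every integer $\kappa\ge5$, there is a protocol $\mathrm{Avg}(\kappa)$ of deterministic duration at most $A\sqrt\kappa\,\tau L^3$ with the following property. Suppose client $i$ holds a real number $x_i$ with $|x_i|\le1/\delta$. For each group $c$, there is a random variable $Z_c$ such that
$$\mathbf E\Big(Z_c-\frac1n\sum_{i\in c}x_i\Big)^2\le\frac{12}{\kappa n^2}\sum_{i\in c}x_i^2 .$$
With probability at least $1-\delta$, all members of $c$ output numbers within $\delta$ of $Z_c$. The variable $Z_c$ depends only on that group's inputs and on the graphs and coins of this run.

The protocol uses a set of the heaviest clients as relays. When there are few relays, members and relays run a weighted form of gossip averaging [2]. When there are many, members leave copies at some relays and collect sums from others, following the two-hop idea of [9, 16]. Choosing between the two gives the factor $\sqrt\kappa$, which Section 5 needs.

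## 4 Homogeneous Rewards

### 4.1 Algorithm

The algorithm combines phased elimination [7], median of means [3], and shared random rounding [10]. Let $A_0$ be a large integer depending only on $\epsilon$, and set
$$\eta_r=2^{-r},\qquad s_r=\lceil A_0\eta_r^{-q}/n\rceil,\qquad J=\lceil8\log(1/\delta)\rceil,\qquad\kappa_r=A_0.$$
Each client starts with all arms active and with estimates $\hat\mu_k=0$. Phase $r=1,2,\dots$ runs $J$ batches for each $k\in[K]$. A batch consists of the first two steps below. The third step ends the phase.

**Arm selection.** For $s_r$ *sampling rounds*, client $i$ pulls $k$ if it is active, and any active arm otherwise. Its input $x_i$ is the average reward minus $\hat\mu_k$. It replaces $x_i$ by $0$ if $k$ is inactive or $|x_i|>1/\delta$.

**Transmission.** The clients run $\mathrm{Avg}(\kappa_r)$ on these inputs. We call these *waiting rounds*.

**Information update.** For each active $k$, the client adds the median of its $J$ outputs to $\hat\mu_k$. It rounds the result to the nearest point of $\frac{\eta_r}2(\mathbb Z+\zeta_r)$, where $\zeta_r$ is a fresh shared uniform variable on $[0,1]$. It then removes every arm whose estimate is more than $2\eta_r$ below the largest active estimate.

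During waiting rounds, each client chooses arms by a separate *solo copy* of the algorithm. This copy uses $n=1$, replaces $\mathrm{Avg}$ by the identity map, and is paused outside waiting rounds.

**Comparison with prior work.** The algorithm of [20] pools raw rewards at one hub. Ours spreads the traffic over many relays, and takes medians only after averaging across the whole group.

### 4.2 Regret Analyses

**Theorem 4.1.** Under Assumptions 1–3,
$$
a\Big[T^{1/p}n^{-1/q}+(T\wedge\tau)^{1/p}\Big]\le R_T^{\rm hom}
\le A\Big[T^{1/p}(KL/n)^{1/q}+KL^5(T\wedge\tau)^{1/p}\Big].
$$
The algorithm of Section 4.1 attains the upper bound for each client individually.

*Proof Sketch.* Sampling rounds cost what a centralized learner would pay. Up to logarithms there are $K\tau$ waiting rounds, during which the solo copy pays the single-client regret. For the lower bound, we give the groups independent instances that a lone client cannot solve in about $\tau$ rounds, and apply Theorem 3.2(a). See Appendix B. ∎

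**Remark 1 (The Two Tails).** For power-law weights and $T\ge\tau$, the network cost is $\Lambda^{(1-1/\bar\alpha)/(1+\epsilon)+o(1)}$, up to logarithms. The degree tail sets how long a client is isolated, and the reward tail sets how much it loses in that time. This cost exceeds the centralized term until $T$ is of order $\tau n^\epsilon$.

**Comparison with existing literature.** Chawla et al. [4] study several tasks on a uniform gossip network. Their groups are unknown or partly known, their contacts are infrequent, and their bounds concern the coefficient of $\log T$. Their lower bounds do not address the cost of spreading information, which Theorem 4.1 determines in our model.

## 5 Heterogeneous Rewards

### 5.1 Algorithm

We make two changes to Section 4.1. First, we set $\kappa_r=A_04^r$, because differences between local means do not shrink with more samples. Second, during waiting rounds a client pulls any active arm, because its own rewards need not indicate the group's best arm.

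### 5.2 Regret Analysis

**Theorem 5.1.** Under Assumptions 1–3,
$$
a\Big[T^{1/p}n^{-1/q}+(T\wedge\tau)\Big]\le R_T^{\rm het}
\le A\Big[T^{1/p}(KL/n)^{1/q}+KL^5(T\wedge\tau)\Big].
$$
The algorithm of Section 5.1 attains the upper bound for each client individually. If every suboptimal arm has gap at least $\Delta$ in its group, it also satisfies
$$R_T\le A\big[KL\Delta^{-1/\epsilon}/n+KL^5\tau\big].$$

*Proof Sketch.* The waiting time in phase $r$ grows like $2^r\tau$, while the gaps of active arms shrink like $2^{-r}$. Each phase therefore costs about $\tau$. For the lower bound, half of each group receives uninformative rewards and must learn the best arm from the other half. See Appendix B. ∎

**Comparison with existing work.** For $C=1$ we have $\tau\le A$, so the regret summed over clients is $O(KL\Delta^{-1/\epsilon}+MKL^5)$ in both reward settings. In [20], the gap-dependent term carries a factor of about $M^{1-1/\alpha}$ or $M$. Ours has no such factor, although our additive term has more logarithms. For one task, the weights affect the minimax regret by at most polylogarithmic factors. This agrees with the graph-independent bounds of [1] for fixed graphs and homogeneous bounded rewards.

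## 6 Conclusion and Future Work

The isolation time determines the minimax regret in both reward settings. Hubs reduce this time from the square root of the load to its $(1-1/\alpha)$-th power, and no protocol does polynomially better.

Our bounds match only up to logarithms and for fixed $K$. The algorithms use known weights and groups, while the lower bounds hold even with this knowledge. Natural next steps are to find the dependence of the network cost on $K$, to adapt to unknown weights, and to treat edges that persist over time.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

We have $\Psi(t)\ge c_ht\min\{1,c_ht/\Lambda\}$. This gives the first claim, and the lower bound on $\Psi$ when $\bar\alpha=2$.

For $1<\beta<\bar\alpha$, the inequality $\min\{1,y\}\le y^{\beta-1}$ gives $\mathbf E\Psi(t)\le t^\beta\Lambda^{1-\beta}\mathbf Eh^\beta$, and $\mathbf Eh^\beta<\infty$. Apply Markov's inequality with $\beta$ close to $\bar\alpha$. For every fixed $x\in(0,1)$ and $t=\Lambda^x$, this yields $\Psi(t)\le t^{\bar\alpha}\Lambda^{1-\bar\alpha+o(1)}$.

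Now let $\alpha<2$ and $x>1-1/\alpha$, and put $w=\Lambda/t$. The number of weights above $w$ is binomial. Since $M\ge\Lambda$, its mean satisfies
$$M\,\mathbf P(h>w)\ge\Lambda^{1-\alpha(1-x)+o(1)}\to\infty.$$
It exceeds half its mean with probability tending to one. In that case
$$\Psi(t)\ge tw\,\mathbf P(h>w)/2=t^\alpha\Lambda^{1-\alpha+o(1)}.$$

Thus $\Psi(\Lambda^x)$ tends to $0$ for $x<1-1/\bar\alpha$ and to $\infty$ for $x>1-1/\bar\alpha$. Since $\Psi$ is increasing, the formula for $\tau$ follows. ∎

### A.2 Proof of Theorem 3.2

We use two inequalities. The first is a case of Finner's inequality [8]. If $f_i\ge0$ are functions of independent variables, and each variable enters at most two of the functions, then
$$\mathbf E\prod_i f_i\le\prod_i(\mathbf Ef_i^2)^{1/2}.\tag{1}$$
The second follows from $e^x\le1+x+x^2$ for $x\le1$. If $Z$ takes values in an interval of length $1/2$, then
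$$\tfrac12\log\mathbf Ee^{2Z}\le\mathbf EZ+2\operatorname{Var}Z.\tag{2}$$

**Records.** Condition on all coins of the protocol, so that it is deterministic, and pad every transcript to $B$ bits. A client's *inbox* in a round is the list of its neighbors together with the corresponding transcripts. The *record* $\sigma_j(s)$ consists of the observations of $j$ through round $s$ and its inboxes through round $s-1$.

Let $\mathcal F_s$ be generated by all environments and $G_1,\dots,G_s$. Each $\sigma_j(s)$ is $\mathcal F_{s-1}$-measurable. A conversation in round $s$ is determined by the two identities and the two records. Extend the protocol arbitrarily to records that cannot occur.

**Snapshots.** Let $H=\{j:h_j>\Lambda/t\}$, and call its members hubs. For $i\in I$ we have $P_{ij}\le8h_j/M$. The expected number of contacts of $i$ with hubs is therefore at most
$$t\sum_{j\in H}8h_j/M\le8\Psi(t).\tag{3}$$

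Order $I$ by decreasing weight. A *snapshot* for round $s$ is a list of triples $(j,k,\sigma)$. Here the clients $j\notin H$ are distinct, $k\in[|I|]$, and $\sigma$ has the format of a record for round $s$. Client $i$ *replays* a snapshot by simulating a conversation with each listed $j\ne i$ for which $i$ is among the first $k$ members of $I$. It uses $\sigma$ as the record of $j$. This produces an inbox.

Define a random snapshot $Y_s$ using fresh independent uniform variables $V_j$ on $[0,1]$. For $j\notin H$, put $k_j=|\{i\in I:V_j\le P_{ij}\}|$, and list $(j,k_j,\sigma_j(s))$ if $k_j\ge1$. Since $P_{ij}$ is nondecreasing in $h_i$, client $i$ converses with $j\neq i$ exactly when $V_j\le P_{ij}$. This gives the following property.

(R) Given $\mathcal F_{s-1}$, the inbox that $i$ obtains by replaying $Y_s$ has the same law as the non-hub part of its true inbox in round $s$.

Let $Y_s'$ be a conditionally independent copy of $Y_s$.

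Encode each list with one flag bit before every entry and one at its end. Identities and the numbers $k$ take $B$ bits each. This is a prefix-free code for the snapshots of each round; write $|y|$ for the code length. Client $j$ has expected degree at most $2h_j$, so its triple has expected length at most $ABth_j$. It is listed with probability at most $8h_j/M$, independently of its record. Hence
$$\sum_{s=1}^t\mathbf E|Y_s|\le t+\frac{ABt^2}{M}\sum_{j\notin H}h_j^2\le AC\Psi(t).\tag{4}$$
The last step uses the definition of $\Psi$ and the bound $\Psi(t)\ge at/C$.

A *script* after round $s$ is a sequence $\omega=((y_r,y_r'))_{s<r\le t}$ of pairs of snapshots. Write $|\omega|$ for its total code length. Kraft's inequality gives $\sum_\omega2^{-|\omega|}\le1$. The only script after round $t$ is empty, and we omit it from the notation.

**Lemma A.1.** For $i\in I$, $0\le s\le t$ and scripts $\omega$ after round $s$, let $\phi_i(s,\omega)$ be bounded and $\mathcal F_s$-measurable. Suppose that:

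1. $\phi_i(0,\omega)$ depends only on $\xi_i$.
2. Given $\mathcal F_{s-1}$, the variable $\phi_i(s,\omega)$ depends only on $\mathcal N_i(s)$.
3. For some $\chi\ge0$ and all $i$, $s\ge1$ and $\omega$,
$$\tfrac12\log\mathbf E\big[e^{2\phi_i(s,\omega)}\mid\mathcal F_{s-1}\big]\le\mathbf E\big[\phi_i(s-1,(Y_s,Y_s',\omega))\mid\mathcal F_{s-1}\big]+\chi.\tag{5}$$

Then
$$\sum_{i\in I}\mathbf E\phi_i(t)\le\sum_{i\in I}\sup_\omega\log\mathbf Ee^{\phi_i(0,\omega)}+AC\Psi(t)+Ct\chi.$$

*Proof.* Put $\phi(s,\omega)=\sum_i\phi_i(s,\omega)$ and
$$\Phi_s=\log\sum_\omega2^{-|\omega|}e^{\phi(s,\omega)}.$$
Each edge of $G_s$ affects at most two neighborhoods. By (1) and (5), for each fixed $\omega$,
$$\log\mathbf E[e^{\phi(s,\omega)}\mid\mathcal F_{s-1}]\le\mathbf E[\phi(s-1,(Y_s,Y_s',\omega))\mid\mathcal F_{s-1}]+C\chi.$$
Bounding one term of a sum by the whole sum gives
$$\phi(s-1,(Y_s,Y_s',\omega))\le|Y_s|+|Y_s'|+\log\sum_{y,y'}2^{-|y|-|y'|}e^{\phi(s-1,(y,y',\omega))}.$$
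The last term is $\mathcal F_{s-1}$-measurable, and the law of $Y_s$ does not depend on $\omega$. Combine the two displays, exponentiate, and sum over $\omega$ with weights $2^{-|\omega|}$. This gives
$$\log\mathbf E[e^{\Phi_s}\mid\mathcal F_{s-1}]\le\Phi_{s-1}+2\,\mathbf E[|Y_s|\mid\mathcal F_{s-1}]+C\chi.$$
By Jensen's inequality and (4), $\mathbf E\Phi_t\le\mathbf E\Phi_0+AC\Psi(t)+Ct\chi$.

At one end, $\Phi_t=\sum_i\phi_i(t)$. At the other, the environments in $I$ are independent, so
$$\mathbf E\Phi_0\le\log\sum_\omega2^{-|\omega|}\prod_i\mathbf Ee^{\phi_i(0,\omega)}.$$
Kraft's inequality completes the proof. ∎

**Proof of (a).** We may assume $\Psi(t)\le1$. Put
$$\lambda=\sqrt{\Psi(t)}/8,\qquad\varphi(u)=\lambda u-4\lambda^2u^2.$$
On $[0,1]$, the function $\varphi$ is nondecreasing and $\lambda$-Lipschitz, and $0\le\varphi(u)\le\lambda u$.

Consider a simulated client that has the true history of $i$ through round $s$. It continues to follow the protocol in the environment $\xi_i$. In each round $r>s$, it obtains its inbox by replaying $y_r$ or $y_r'$, chosen by a fair coin. Let $u_i(s,\omega)$ be its payoff averaged over these coins, except that $u_i(s,\omega)=0$ if $i$ has met a hub by round $s$. Set $\phi_i=\varphi(u_i)$. Conditions 1 and 2 of Lemma A.1 hold.

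To check (5), fix $\mathcal F_{s-1}$ and $\omega$. Let $F$ be the value that $u_i(s,\omega)$ would take if the hubs were deleted from $\mathcal N_i(s)$. Then $u_i(s,\omega)\le F$. By (R), $u_i(s-1,(Y_s,Y_s',\omega))$ has the law of $(F+F')/2$, where $F'$ is an independent copy of $F$. By (2),
$$\tfrac12\log\mathbf Ee^{2\varphi(F)}\le\mathbf E\varphi(F)+2\lambda^2\operatorname{Var}F=\mathbf E\varphi\Big(\frac{F+F'}2\Big).$$
Thus (5) holds with $\chi=0$.

For $s=0$ and a fixed script, the simulated client is a randomized policy that uses only its own observations. Therefore $\mathbf Eu_i(0,\omega)\le v_i$. Since $e^{\varphi(u)}\le1+\varphi(u)+\varphi(u)^2\le1+\lambda u$, we get $\log\mathbf Ee^{\phi_i(0,\omega)}\le\lambda v_i$.

By (3), $\mathbf E\phi_i(t)\ge\lambda(\mathbf EU_i-8\Psi(t))-4\lambda^2$. Lemma A.1 now gives
$$\sum_{i\in I}(\mathbf EU_i-v_i)\le C\big(8\Psi(t)+4\lambda+A\Psi(t)/\lambda\big)\le AC\sqrt{\Psi(t)}.\qquad∎$$

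**Proof of (b).** Put $\gamma=1/(2t)$. Write $z^+$ and $z^-$ for the hub and non-hub parts of an inbox, and $\#z$ for the number of contacts in $z$.

To *guess* either part, include each eligible client independently with probability $\gamma/M$, and give it a uniformly random transcript. Let $Q$ denote the resulting law, for either part. Since $M/\gamma\le2^B$,
$$Q(z)\ge(1-\gamma)2^{-2B\,\#z}.\tag{6}$$

Modify the simulated client as follows. In each round after $s$, it guesses the hub part of its inbox. With probability $\gamma$ it also guesses the non-hub part. Otherwise it obtains that part by replaying one of the two snapshots, chosen by a fair coin.

Let $(z_r^-,z_r^+)$ be the true inbox of $i$ in round $r$. Define $u_i(s,\omega)$ as the simulated payoff, averaged over the simulation's coins, multiplied by
$$\Pi_i(s)=\prod_{r\le s}Q(z_r^+)\,Q(z_r^-)^{\mathbf 1\{\#z_r^->L\}}.$$
Set $R=4BL$, $\lambda=1/(16R)$ and $\phi_i=\lambda\log u_i$. These variables are bounded and satisfy conditions 1 and 2.

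To check (5), fix $\mathcal F_{s-1}$ and $\omega$. Let $f(z^-,z^+)$ be $\Pi_i(s-1)$ times the averaged simulated payoff when the inbox in round $s$ is $(z^-,z^+)$. Put
$$g(z)=\sum_{z^+}Q(z^+)f(z,z^+),\qquad\bar g=\sum_zQ(z)g(z).$$
We have $Q(z^+)f(z,z^+)\le g(z)$ and $Q(z)g(z)\le\bar g$. Using (6) when $\#z_s^-\le L$, and the extra factor in $\Pi_i$ otherwise, we obtain
$$u_i(s,\omega)\le\min\{g(z_s^-),\,2^{2BL+1}\bar g\}.$$
Define
$$F=(1-\gamma)\min\{g(z_s^-),\,2^{2BL+1}\bar g\}+\gamma\bar g.$$
Then $u_i(s,\omega)\le F/(1-\gamma)$, and $Z=\log F$ takes values in an interval of length $R$. By (R), the replays of $Y_s$ and $Y_s'$ define independent copies $F_1,F_2$ of $F$ with
$$u_i(s-1,(Y_s,Y_s',\omega))\ge(F_1+F_2)/2.$$

Write $Z_l=\log F_l$. Since $\log\cosh x\ge x^2/(4R)$ for $|x|\le R$,
$$\mathbf E\log\frac{F_1+F_2}2=\mathbf EZ+\mathbf E\log\cosh\frac{Z_1-Z_2}2\ge\mathbf EZ+\frac{\operatorname{Var}Z}{8R}.$$
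By (2), $\frac12\log\mathbf Ee^{2\lambda Z}\le\lambda\big(\mathbf EZ+\operatorname{Var}Z/(8R)\big)$. Since $-\log(1-\gamma)\le1/t$, inequality (5) holds with $\chi=\lambda/t$.

As before, $\mathbf Eu_i(0,\omega)\le v_i\le1$. Jensen's inequality gives $\mathbf Ee^{\phi_i(0,\omega)}\le1$. Lemma A.1 yields
$$\sum_{i\in I}\mathbf E\log\big(\Pi_i(t)U_i\big)\le ACBL\,\Psi(t)+C.\tag{7}$$

It remains to remove $\Pi_i(t)$. The variable $\#z_r^-$ is a sum of independent Bernoulli variables with total mean at most $16\theta$. Hence $\mathbf E4^{\#z_r^-}\le A$, and
$$\mathbf E\big[\#z_r^-\,\mathbf 1\{\#z_r^->L\}\big]\le A2^{-L}\le A/t.$$
Together with (3) and (6), this gives $\mathbf E\log(1/\Pi_i(t))\le AB(1+\Psi(t))$. Adding these bounds to (7) proves (b). ∎

### A.3 Independent Links

Put $\pi_j=\frac12\min\{1,c_hh_j/(\theta M)\}$. Assumption 1 gives $\pi_j\ge ah_j/M$ and $\pi_i+\pi_j\le P_{ij}$.

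Choose any numbers $\pi_{ij}\le\pi_j$. In each round, the clients can create *links* $i\to j$ with these probabilities, independently over all ordered pairs, so that every link between distinct clients lies on an edge. Indeed, when $\{i,j\}$ is present, its endpoints use shared coins to select each nonempty pattern of the two links with its desired probability divided by $P_{ij}$. Links $i\to i$ are generated locally. Each conversation serves at most two links.

Now take a set of relays of weight at least $w$, and let $\rho\le1/2$. Over a *window* of
$$\ell\le A(1+\rho M/w)\tag{8}$$
rounds, we can arrange that the indicators $X_{ij}$ of at least one link from client $i$ to relay $j$ are independent Bernoulli$(\rho)$ variables. To do so, choose $\ell$ with $\ell\pi_j\ge2\rho$ for all relays. Since $1-e^{-2\rho}\ge\rho$, we can pick $\pi_{ij}\le\pi_j$ with $1-(1-\pi_{ij})^\ell=\rho$.

### A.4 Proof of Theorem 3.3

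(i) Let $I$ be the set of ordinary destinations. Since $C=M/2$, we have $|I|\ge C/2$. The environment of a destination is the message meant for it, and its observations are constant.

Apply Theorem 3.2(a) to the fraction of correct bits, for which $v_i=1/2$. This gives $\Psi(t)\ge a$.

Next take $U_i=(3/2)^{\#\text{correct}}(1/2)^{\#\text{wrong}}$. Then $v_i=1$, while
$$\mathbf E\log U_i\ge D\big(\tfrac34\log\tfrac32-\tfrac14\log2\big)\ge D/8.$$
Theorem 3.2(b) gives $D\le ABL(1+\Psi(t))\le ABL\,\Psi(t)$.

(ii) Since $\Psi(t)\le2\theta t$ and $D\ge1$, taking $A$ large forces $t\ge3$. Use links with $\pi_{ij}=\pi_j$. Every client $j$ acts as a relay. It divides the first $t-1$ rounds into blocks of two windows, each of length
$$\ell_j=\lceil1/\pi_j\rceil\wedge\lfloor(t-1)/2\rfloor.$$
For each pair, relay and block, shared coins choose a uniform index in $[D]$. The source gives that bit to the relay if it has a link in the first window. The destination collects it if it has a link in the second.

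For a fixed pair, these trials are independent. Their success probabilities sum to at least
$$a\sum_j\frac t{\ell_j}(\ell_j\pi_j)^2\ge a\sum_jt\pi_j\min\{1,t\pi_j\}\ge a\Psi(t)/B.$$
A given bit is therefore missed with probability at most $\exp(-a\Psi(t)/(BD))$. A union bound over the at most $MD\le2\theta MT$ bits completes the proof. ∎

### A.5 Proof of Lemma 3.4

**Teams and relays.** We show at the end that words of $b=b_0L^2$ bits suffice, for an absolute constant $b_0$. Take $B_0=16b_0$ and $g=\min\{C,\lfloor B/(16b)\rfloor\}$. Partition the groups into *teams* of between $g$ and $2g$ groups.

A team runs one scalar computation for each of its groups $c$, in parallel. In that computation, members of $c$ start with their inputs, and the other team members start with $0$. A link $i\to j$ serves only the team of $i$ and carries at most $5g$ words. Conversations therefore fit in $B$ bits. Relays keep separate registers for different computations.

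Fix a team of $N$ clients, and note that $M/N\le C/g\le1+32b\Lambda$.

Sort the weights in decreasing order, and put $f(h)=h\min\{1,h\tau/\Lambda\}$. We have $\sum_mf(h_{(m)})\ge M/\tau$ and $\sum_{m\le M}1/m\le L$. Hence some $m$ satisfies $mf(h_{(m)})\ge M/(L\tau)$. With $w=h_{(m)}$, this means
$$\frac{M}{mw}\le L\tau,\qquad\frac{M\Lambda}{mw^2}\le L\tau^2.$$
Using $w\ge c_h$ and the bound on $M/N$, we obtain
$$\max\Big\{\frac M{mw},\ \frac M{w\sqrt{mN}}\Big\}\le AL^{3/2}\tau.\tag{9}$$

The team performs $S=S_0L$ steps, where $S_0$ is a large absolute constant. Values stay fixed during each step and are updated at its end. Below, $x_i$ denotes the current value of a team member and $\bar x$ the team average.

**Case 1: $m\le4\kappa N$.** Use the $m'=m\wedge N$ heaviest clients as relays. Each has a register $y_j$, initially $0$. A step is one window with $\rho=1/(2m')$. Since
$$\frac1{m'}\le\max\Big\{\frac1m,\ \frac{2\sqrt\kappa}{\sqrt{mN}}\Big\},$$
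(8) and (9) bound its length by $A\sqrt\kappa\,\tau L^{3/2}$.

Linked members and relays exchange values. With $d_{ij}=x_i-y_j$, they update
$$x_i\leftarrow x_i-\frac13\sum_jX_{ij}d_{ij},\qquad y_j\leftarrow y_j+\frac{m'}{3N}\sum_iX_{ij}d_{ij}.$$
This preserves $z=(\bar x+\bar y)/2$, where $\bar y$ is the average of the registers. Define
$$V=\frac1N\sum_i(x_i-z)^2+\frac1{m'}\sum_j(y_j-z)^2,\qquad\mathcal E=\frac1{Nm'}\sum_{i,j}d_{ij}^2.$$
Then $\mathcal E=V-2(\bar x-z)(\bar y-z)\ge V$. The value of $V$ after the step is
$$V'=V-\frac2{3N}\sum_{i,j}X_{ij}d_{ij}^2+\frac1{9N}\sum_i\Big(\sum_jX_{ij}d_{ij}\Big)^2+\frac{m'}{9N^2}\sum_j\Big(\sum_iX_{ij}d_{ij}\Big)^2.$$
For $k$ independent Bernoulli$(\rho)$ variables, $\mathbf E(\sum_lX_ld_l)^2\le\rho(1+\rho k)\sum_ld_l^2$. Conditionally on the current values, it follows that
$$\mathbf EV'\le V-\frac{\mathcal E}3+\frac{\mathcal E}{12}+\frac{\mathcal E}{12}\le\frac56V.$$
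Set $Z_c=2Nz/n$, which is exactly the average of the group's inputs. At the end, member $i$ outputs $2Nx_i/n$.

**Case 2: $m>4\kappa N$.** Use the $m$ heaviest clients as relays. Put $\rho=\sqrt{\kappa/(mN)}$ and $\nu=N\rho$. Then $\nu\le1/2$ and $m\rho\nu=\kappa$. A step consists of two windows, with indicators $X$ and $X'$. By (8) and (9), its length is at most $A\sqrt\kappa\,\tau L^{3/2}$.

In the first window, relay $j$ collects $W_j=\sum_iX_{ij}x_i$ and $N_j=\sum_iX_{ij}$. In the second, it gives these two numbers to the members linked to it. They update to
$$x_i'=x_i+\frac1\kappa\sum_jX_{ij}'(W_j-N_jx_i).$$

This update commutes with adding a constant to all values. To analyze one step, we may therefore assume $\bar x=0$. Let $V=\frac1N\sum_ix_i^2$ be the empirical variance. The variable $W_j-N_jx_i$ has mean $-\nu x_i$ and variance at most $\nu(V+x_i^2)$. Terms with different $j$ are independent. Hence $\mathbf Ex_i'=0$ and
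$$\mathbf E(x_i')^2\le\frac{m\rho}{\kappa^2}\big(\nu^2x_i^2+\nu V+\nu x_i^2\big)\le\frac{V+\frac32x_i^2}\kappa.$$
Since $\kappa\ge5$, the new empirical variance satisfies $\mathbf EV'\le V/2$.

Define $W_j'$ and $N_j'$ like $W_j$ and $N_j$, with $X'$ in place of $X$. The change in the team average is
$$\frac1{\kappa N}\sum_j(N_j'W_j-N_jW_j').$$
The summands are independent and centered. Each has second moment at most
$$4\,\mathbf EN_j^2\,\mathbf EW_j^2\le4(\nu+\nu^2)\nu V\le6\nu^2V.$$
The team average is thus a martingale. Since $m\nu^2=\kappa N$, its increments have conditional variance at most $6V/(\kappa N)$. Summing over the steps, its total variance is at most $12V_0/(\kappa N)$. The initial variance $V_0$ is at most $1/N$ times the sum of the squared inputs of $c$.

Let $Z_c$ be $N/n$ times the final team average. This satisfies the claimed second-moment bound. Member $i$ outputs $Nx_i/n$.

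**Accuracy and word length.** In both cases, the final value of $V$ has expectation at most $(5/6)^S\delta^{-2}$. For $S_0$ large, Markov's inequality shows that all outputs are within $\delta/2$ of $Z_c$ with probability at least $1-\delta$.

Each step is a linear map with $\ell_\infty$ operator norm at most $3M^2$. Its coefficients have common denominator $3N$ in Case 1, and $\kappa\le M$ in Case 2. There are $O(L)$ steps. Rounding the inputs to $O(L^2)$ binary places therefore changes the outputs by at most $\delta/2$. After this rounding, all arithmetic can be done exactly with words of $O(L^2)$ bits.

All teams wait for the slowest. The total duration is at most $A\sqrt\kappa\,\tau L^3$. ∎

## Appendix B. Proofs of Theorems 4.1 and 5.1

### B.1 Upper Bounds

Fix a group, and write $\mu_k$ for its means.

**Lemma B.1.** For either algorithm, in its reward setting, the following holds with probability at least $1-1/T$ after every completed phase $r$.

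1. All members have the same active set and the same estimates.
2. Every active arm satisfies $|\hat\mu_k-\mu_k|\le\eta_r$.
3. An optimal arm is active, and every active arm has gap at most $4\eta_r$.

*Proof.* The claims hold for $r=0$. Suppose they hold after phase $r-1$. Condition on the past, and consider one batch for an active arm $k$.

Let $e_i$ be the average reward of member $i$ minus $\mu_k^i$, and put $\bar e=\frac1n\sum_ie_i$. The von Bahr–Esseen inequality [19] states that $\mathbf E|\sum_lX_l|^p\le2\sum_l\mathbf E|X_l|^p$ for independent centered variables and $1\le p\le2$. Since $\|e\|_2\le\|e\|_p$, it gives
$$\max\big\{\mathbf E|\bar e|^p,\ \mathbf E(\|e\|_2/n)^p\big\}\le2(ns_r)^{1-p}\le2A_0^{-\epsilon}\eta_r^p.$$
For $A_0$ large, both $|\bar e|$ and $\|e\|_2/n$ are at most $\eta_r/8$ with probability at least $7/8$. Work on this event.

The inputs are $x_i=e_i+\mu_k^i-\hat\mu_k$. The quantity $|\mu_k^i-\hat\mu_k|$ is at most $2\eta_r$ in the homogeneous setting and at most $2$ in the heterogeneous setting. Hence $|x_i|\le M+2$, and no input is replaced by $0$. In both settings,
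$$\|x\|_2/n\le3\eta_r\sqrt{\kappa_r/A_0}.$$
By Lemma 3.4, the mean squared difference between $Z_c$ and the average input is at most $108\eta_r^2/A_0$. For $A_0$ large, this difference is at most $\eta_r/8$ with probability at least $7/8$.

Each batch therefore satisfies $|\hat\mu_k+Z_c-\mu_k|\le\eta_r/4$ with probability at least $3/4$. The $J$ batches are conditionally independent. By Hoeffding's inequality, the median $Z^{\rm med}$ of their variables $Z_c$ satisfies the same bound except with probability $e^{-J/8}\le\delta$.

Except with probability $J\delta$, every member's median is within $\delta$ of $Z^{\rm med}$. Because the grid has an independent uniform shift, a rounding boundary lies within $\delta$ of $\hat\mu_k+Z^{\rm med}$ with probability at most $4\delta/\eta_r$. Outside these events, all members round to the same number, and that number is within $\eta_r/2$ of $\mu_k$. Claims 1 and 2 follow. The elimination rule gives claim 3.

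A completed phase has $s_r\le T$, and so $2^r\le MT$. At most $L$ phases begin. The total failure probability is at most $KL(J+1+4MT)\delta\le1/T$. ∎

The failure event contributes at most $1$ to a client's regret. Outside it, every arm that is active during phase $r$ has gap at most $8\eta_r$.

**Sampling rounds.** Phase $r$ has $KJs_r$ sampling rounds. For any $x>0$, the phases with $\eta_r<x$ cost at most $8xT$ in total. The other phases cost at most
$$AKL\sum_{r:\,\eta_r\ge x}\eta_r\big(1+\eta_r^{-q}/n\big)\le AKL\big(1+x^{1-q}/n\big).\tag{10}$$
Taking $x=(KL/(nT))^{1/q}$ bounds the sampling cost by
$$A\big[T^{1/p}(KL/n)^{1/q}+KL\big].\tag{11}$$
If all positive gaps are at least $\Delta$, the phases with $\eta_r<\Delta/8$ cost nothing. Then (10) gives the alternative bound $AKL(1+\Delta^{-1/\epsilon}/n)$.

**Waiting rounds, homogeneous case.** There are at most $LKJ$ calls to $\mathrm{Avg}(A_0)$. The number $T'$ of waiting rounds is deterministic and satisfies $T'\le AKL^5(T\wedge\tau)$.

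The proofs of Lemma B.1 and (11) apply to the solo copy, with $n=1$ and $Z_c=x_i$. Its regret is therefore at most
$$A\big[(T')^{1/p}(KL)^{1/q}+KL\big]\le AKL^5(T\wedge\tau)^{1/p}.$$
Adding (11) proves the upper bound in Theorem 4.1.

**Waiting rounds, heterogeneous case.** Phase $r$ has at most $AKJ\,2^r\tau L^3$ waiting rounds, each costing at most $8\cdot2^{-r}$. Over at most $L$ phases, the cost is at most $\min\{T,AKL^5\tau\}$. Adding the two bounds on the sampling cost proves both upper bounds in Theorem 5.1. ∎

### B.2 Lower Bounds

We draw independent uniform bits $\vartheta_c$, one for each group, and bound the regret averaged over these bits.

**A homogeneous instance.** The construction is a variant of the two-point instance in [3]. For an integer $s\ge1$, put $\Delta_s=(2s)^{-1/q}/4$. In group $c$, every arm other than arm 1 pays $\Delta_s$. If $\vartheta_c=0$, arm 1 pays $0$. If $\vartheta_c=1$, arm 1 pays $4s\Delta_s$ with probability $1/(2s)$, and $0$ otherwise.

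In the latter case, its mean is $2\Delta_s$ and its central $p$-th moment is at most $(4s\Delta_s)^p/s\le1$. Assumption 3 holds, and every suboptimal pull costs $\Delta_s$.

Consider a decision that depends on $\vartheta_c$ only through a fixed collection of $s$ potential rewards of arm 1. Under $\vartheta_c=1$, all these rewards vanish with probability at least $1/2$. On that event, the decision has the same law as under $\vartheta_c=0$. If it selects arm 1 with probability $f$ under $\vartheta_c=0$, its error probability is at least
$$\tfrac12f+\tfrac14(1-f)\ge\tfrac14.\tag{12}$$

**The centralized term.** Take $s=nT$. The entire system depends on $\vartheta_c$ only through the $nT$ potential rewards of arm 1 in group $c$. So (12) applies to every pull, and
$$R_T\ge T\Delta_{nT}/4\ge aT^{1/p}n^{-1/q}.$$
This bound holds in both reward settings.

**Choice of time.** Let $t=T\wedge\lceil a_0\tau\rceil$, where $a_0\le1/2$ is a small constant. Then $t\ge a_0(T\wedge\tau)$. Let $U_i$ be the fraction of the first $t$ pulls of client $i$ that are optimal.

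The environment $\xi_i$ consists of $\vartheta_{c(i)}$ and the potential rewards of $i$. In both instances used here, each observation can be encoded in one bit. Environments in different groups are independent.

We claim that every set $O$ of ordinary clients satisfies
$$\sum_{i\in O}(\mathbf EU_i-v_i)\le M/16.\tag{13}$$
If $a_0\tau\le1$, then $t=1$. The first pull precedes all communication, so $\mathbf EU_i\le v_i$.

Otherwise $\tau>1$, so $\Psi(\tau)=1$ and $t\le2a_0\tau\le\tau$. Since $\Psi(x)/x$ is nondecreasing, $\Psi(t)\le2a_0$. Partition $O$ into $n$ sets, each containing at most one member of every group. Applying Theorem 3.2(a) to each set bounds the sum in (13) by $AM\sqrt{2a_0}$. A small enough $a_0$ proves the claim.

**The network term, homogeneous case.** Use the instance above with $s=t$. By (12), $v_i\le3/4$. Let $O$ be the set of all ordinary clients. Then (13) gives
$$\sum_{i\in O}(1-\mathbf EU_i)\ge\frac{3M}{16}-\frac M{16}=\frac M8.$$
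Hence $R_T\ge t\Delta_t/8\ge a(T\wedge\tau)^{1/p}$.

**The network term, heterogeneous case.** In each group, designate $\lfloor n/2\rfloor$ members as informed. Their reward from arm 1 equals $\vartheta_c$. All other rewards equal $1/2$. Every suboptimal pull costs $\lfloor n/2\rfloor/(2n)\ge1/6$.

An uninformed member has $v_i=1/2$. At least $M/4$ clients are both uninformed and ordinary; let $O$ be the set of these clients. Then (13) gives
$$\sum_{i\in O}(1-\mathbf EU_i)\ge\frac M8-\frac M{16}=\frac M{16}.$$
Hence $R_T\ge t/96\ge a(T\wedge\tau)$.

In each setting, the minimax regret is at least the larger of the centralized and network terms, and so at least half their sum. This completes the proofs of Theorems 4.1 and 5.1. ∎
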